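# The number of interior-point iterations needed to generate a support vector machine from a random sample

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how the iteration count of primal-dual interior-point methods for linear support vector machines grows with the number $n$ of observations. The observations are drawn independently from a fixed distribution with overlapping classes. The number $m$ of features and the penalty parameter are fixed. If the class densities decay at least as fast as $\|x\|^{-m-p}$, with $p>1$, an adaptive path-following method attains any inverse-polynomial accuracy in $n^{1/(p+1)}$ iterations, up to logarithmic factors. The exponent is sharp when the densities decay at exactly this rate, $m\ge2$, and the optimal normal vector is not parallel to the difference of the class means. In that case every feasible method that follows the central path from a cold start, by line segments in a sufficiently narrow neighborhood, needs this many iterations, whatever directions it uses. For suitable Student $t$ classes the lower bound holds in a two-sided neighborhood of any prescribed width. For exponential tails the count is polylogarithmic. For $p>2$ it becomes polylogarithmic if each complementarity condition is weighted by the norm of its observation.

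**Keywords** Support vector machines · Quadratic programming · Interior-point methods · Average-case complexity · Lower bounds

## 1 Introduction

Interior-point methods are attractive for generating a support vector machine (SVM) when observations far outnumber features. Ferris and Munson [8] organized the linear algebra so that the cost of an iteration is linear in the number $n$ of observations. Gertz and Griffin [9] lowered this cost with a preconditioned iterative solver. Both approaches rely on the empirical rule that the number of iterations hardly depends on $n$. The evidence for the rule is mixed. In Table 3 of [9], the count rises from 32 to 53 as a random sample grows from 10,000 to 30,000 observations.

Existing theory says little about such samples. Path-following methods need $O(\sqrt n)$ iterations to halve the duality gap [14, 18]. Todd and Ye [17] proved an $\Omega(n^{1/3})$ lower bound for long-step methods, and Deza et al. [7] came close to $\sqrt n$ for methods that stay near the central path. These bounds use specially constructed linear programs. Mizuno et al. [13] anticipated logarithmic behavior for long-step methods, under a heuristic assumption on the individual iterations. The rigorous probabilistic estimates in [2, 15] concern the initial and final gaps rather than the length of the steps. Lee and Sidford [11] remove the polynomial dependence on $n$ for linear programs by following a different path, whose weights are continually recomputed.

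We determine the growth rate on the ordinary central path. Fix the number $m$ of features and a distribution whose classes overlap and have densities of order $\|x\|^{-m-p}$, where $p>1$. Under a geometric condition that excludes certain symmetric distributions, the number of iterations is

$$n^{1/(p+1)}$$

up to logarithmic factors. The upper bound (Theorem 1) is for a specific adaptive-step method. The lower bound (Theorem 3) covers feasible methods that start cold, keep the complementarity products within a prescribed ratio, and increase no multiplier by more than a fixed factor per step. The permitted ratio depends on the distribution, and it is arbitrarily large for suitable Student $t$ classes.

Thus every exponent between $0$ and $1/2$ occurs, already with two features. For these methods the exponent $1/2$ cannot be improved even on average. On the other hand, the empirical rule is correct for exponential tails (Theorem 1). For $p>2$, fixed weights on the complementarity conditions restore it (Theorem 2).

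Our upper bounds use an integral along the central path, in the manner of Sonnevend et al. [16]. As in [11], centrality is measured in a norm built from leverage scores. The probabilistic estimates use leave-one-out stability [5]. The counting of line segments in a neighborhood follows the approach of [1].

The sampling model is described in Sect. 2, and the method in Sect. 3. Section 4 examines the central path of a random sample. Upper and lower bounds are proved in Sects. 5 and 6.

## 2 Support vector machines

An observation is a pair $(x,d)\in\mathbb R^m\times\{-1,1\}$. Write $a=d\,(x,-1)\in\mathbb R^{m+1}$, so that $\|a\|\ge1$. For a classifier $\theta=(w,\beta)$, let

$$t(\theta)=a^T\theta-1=d(x^Tw-\beta)-1 .$$

Given $n$ observations and $\tau>0$, the SVM problem is

$$\text{minimize}\quad \tfrac12\|w\|^2+\tau\sum_i z_i\qquad\text{subject to}\quad t_i(\theta)+z_i\ge0,\quad z_i\ge0. \tag{1}$$

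The observations are independent and identically distributed. Both labels have positive probability, and class $d$ has density $f_d$. We always assume the following.

**(A1)** For some $p>1$, $f_d(x)\le C(1+\|x\|)^{-m-p}$ for both classes.

**(A2)** The risk $L(\theta)=\mathbb E\max(0,-t(\theta))$ has a minimizer $\theta^*=(w^*,\beta^*)$ with $w^*\ne0$. Each $f_d$ is bounded away from zero on some ball centered on the hyperplane $x^Tw^*-\beta^*=d$.

Assumption (A2) is our overlap condition. Similar conditions appear in the asymptotic theory of Koo et al. [10]. The lower bound also requires the following.

**(A3)** $f_1(x)\ge c\|x\|^{-m-p}$ for all sufficiently large $\|x\|$.

The letters $c$ and $C$, and the symbols $\lesssim$, $\gtrsim$ and $\asymp$, denote positive constants that may depend on the distribution, $m$, $\tau$ and other fixed parameters. They never depend on $n$ or on the barrier parameter. "With high probability" means with probability tending to one, and $O_P$ denotes boundedness in probability.

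The difference of the class means and the total dispersion are

$$b=\mathbb E[x\mid d=1]-\mathbb E[x\mid d=-1],\qquad D=\sum_{d=\pm1}\mathbb E\big[\,\|x-\mathbb E[x\mid d]\|\ \big|\ d\,\big].$$

Integrating (A1) over hyperplanes shows that, for $w\neq0$, any interval $J$ and any $r\ge0$,

$$\mathbb P\big(t(\theta)\in J,\ \|x\|\ge r\big)\lesssim \frac{|J|}{\|w\|}\,(1+r)^{-p-1}. \tag{2}$$

Assumption (A2) gives an estimate in the other direction.

**Proposition 1** *There are constants $\delta_0\in(0,\|w^*\|/2)$, $c_0$ and $C_0$ such that, if $\|\theta-\theta^*\|\le\delta_0$, $\|h\|=1$ and $0<y\le c_0$, then the set*

$$W(\theta,h,y)=\{(x,d):\ \|a\|\le C_0,\ \ |a^Th|\ge c_0,\ \ -y\le t(\theta)\operatorname{sign}(a^Th)\le0\}$$

*has probability at least $cy$. Furthermore, $\theta^*$ is the only minimizer of $L$, and $b\ne0$.*

*Proof* Intersect each hyperplane in (A2) with the concentric ball of half the radius. These two sets affinely span $\mathbb R^m$, so the maximum of $|a^Th|$ over them is a norm of $h$. Hence one of them contains a point around which $|a^Th|\ge c_0$ on a ball of fixed radius. We may take this ball inside the ball of (A2). If $\delta_0$ is small, the hyperplane $t(\theta)=0$ passes close to its center. For small $c_0$, a slab of width $y/\|w\|$ on either side of that hyperplane meets the ball in volume at least $cy$.

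Suppose $\theta^*+\lambda h$ is another minimizer, with $\lambda>0$. Then $\max(0,-t)$ is affine between the two minimizers for almost every observation. But for small $y$, $t$ changes sign between them almost everywhere on $W(\theta^*,h,y)$, a contradiction.

If both classes had mean $\bar x$, Jensen's inequality would give $L(0,\beta^*-\bar x^Tw^*)\le L(\theta^*)$, contrary to uniqueness. □

## 3 Interior-point methods

### 3.1 The central path

Let $G=\operatorname{diag}(I_m,0)$. A point $\xi=(\theta,s,z,v,u)$ is *strictly feasible* if

$$G\theta=\sum_iv_ia_i,\qquad v_i+u_i=\tau,\qquad s_i-z_i=t_i(\theta),\qquad s,z,v,u>0 .$$

Its duality gap is $s^Tv+z^Tu$. Given weights $\rho_i\ge1$ and $\gamma\in(0,1]$, we write $(\xi,\mu)\in\mathcal N(\gamma)$ if $\xi$ is strictly feasible and

$$\gamma\mu\rho_i\le s_iv_i,\ z_iu_i\le\mu\rho_i/\gamma\qquad\text{for all }i .$$

The set $\mathcal N(1)$ is the central path. We consider two choices of weights. The *standard* choice is $\rho_i=1$, for which $\mathcal N(\gamma)$ is the symmetric neighborhood of [6]. The *weighted* choice is $\rho_i=\|a_i\|$.

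Let $V(y)$ be the solution in $(0,\tau)$ of $1/v-1/(\tau-v)=y$, and let $\varphi_\nu$ be an antiderivative of $-V(t/\nu)$. When both classes are present, the central classifier $\theta(\mu)$ is the unique minimizer of the strictly convex function

$$F_\mu(\theta)=\tfrac12\|w\|^2+\sum_i\varphi_{\mu\rho_i}(t_i(\theta)).$$

At any strictly feasible point, define

$$\omega_i=\frac{s_i}{v_i}+\frac{z_i}{u_i},\qquad M=G+\sum_i\frac{a_ia_i^T}{\omega_i}.$$

Eliminating $\beta$ from $M$ yields the matrix preconditioned in [9]. On the central path, $M$ is the Hessian of $F_\mu$ and $1/\omega_i=\varphi''_{\mu\rho_i}(t_i)$. If $sv=zu=\nu$ and $v+u=\tau$, then $\min(s,z)$ lies in $[\nu/\tau,2\nu/\tau]$ and $\omega=(s^2+z^2)/\nu$. Therefore

$$\varphi_\nu''(t)\asymp\frac{\nu}{(\nu+|t|)^2}. \tag{3}$$

### 3.2 An adaptive step

The Newton step toward the central point with parameter $\mu$ preserves the linear equations and satisfies

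$$\frac{\Delta s_i}{s_i}+\frac{\Delta v_i}{v_i}=r_i^v:=\frac{\mu\rho_i}{s_iv_i}-1,\qquad \frac{\Delta z_i}{z_i}+\frac{\Delta u_i}{u_i}=r_i^u:=\frac{\mu\rho_i}{z_iu_i}-1. \tag{4}$$

With $q_i=s_ir_i^v-z_ir_i^u$, elimination gives

$$M\Delta\theta=\sum_i\frac{q_i}{\omega_i}a_i,\qquad \Delta v_i=-\Delta u_i=\frac{q_i-a_i^T\Delta\theta}{\omega_i}. \tag{5}$$

Let $\ell_i=(a_i^TM^{-1}a_i/\omega_i)^{1/2}$. The numbers $\ell_i^2$ are leverage scores, so $\ell_i\le1$ and $\sum_i\ell_i^2\le m+1$. Define

$$S=\sum_i\sqrt{\rho_i}\,\ell_i,\qquad \kappa_i=1+\frac{S\ell_i}{\sqrt{\rho_i}},\qquad \Phi=\max_i\kappa_i .$$

With $r_i=\max(|r_i^v|,|r_i^u|)$, we measure proximity to the path by

$$\pi(\xi,\mu)=\max_i r_i\Phi/\kappa_i .$$

Put $c_m=4(m+3)$, and fix $0<\eta\le1/(8c_m^2)$.

Suppose no component of $s,z,v,u$ changes by a relative amount greater than $1/16$. Then $\omega_i$, $M$, $\ell_i$ and $S$ change by a factor of at most $17/15$. Consequently $\Phi$ and $\Phi/\kappa_i$ change by a factor less than two. We call this the *stability property*.

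**Proposition 2** *If $\pi=\pi(\xi,\mu)\le\eta$, then the full Newton step changes each component of $s,z,v,u$ by a relative amount of at most $c_m\pi$. It produces a strictly feasible point $\xi^+$ with $\pi(\xi^+,\mu)\le\pi/2$.*

*Proof* The products are within a factor of two of $\mu\rho_i$. Hence

$$(s_i+z_i)^2\le4\mu\rho_i\omega_i,\qquad \max(v_i^{-2},u_i^{-2})\le\frac{2\omega_i}{\mu\rho_i}.$$

Also $|a_i^TM^{-1}a_j|\le\ell_i\ell_j\sqrt{\omega_i\omega_j}$. Substituting in (5), and then in (4), we find that the four relative changes for observation $i$ are at most

$$\delta_i=4\Big(r_i+\frac{\ell_i}{\sqrt{\rho_i}}\sum_j\sqrt{\rho_j}\,\ell_jr_j\Big).$$

Now $r_j\le\pi\kappa_j/\Phi$, and

$$\sum_j\sqrt{\rho_j}\,\ell_j\kappa_j=S+S\sum_j\ell_j^2\le(m+2)S.$$

It follows that $\delta_i\le c_m\pi\kappa_i/\Phi\le c_m\pi<1/16$.

After the step, $s_i^+v_i^+=\mu\rho_i+\Delta s_i\Delta v_i$, and similarly for $z_i^+u_i^+$. Thus $r_i^+\le2\delta_i^2\le2c_m^2\pi^2\kappa_i/\Phi$. The stability property gives $\pi(\xi^+,\mu)\le4c_m^2\pi^2\le\pi/2$. □

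Our method starts from a pair with $\pi\le\eta/2$. At each iteration it replaces $\mu$ by

$$\mu^+=\Big(1-\frac{\eta}{2\Phi}\Big)\mu \tag{6}$$

and takes one full Newton step. It stops when $\mu\le\mu_{\rm end}=\varepsilon/(4\sum_i\rho_i)$, at which point the duality gap is at most $\varepsilon$. An iteration, including the computation of $\Phi$, costs $O(nm^2)$ operations.

To obtain a starting point, solve the monotone scalar equation $\sum_id_iV(d_iy_0/\rho_i)=0$ for $y_0$, and set

$$v_i=V(d_iy_0/\rho_i),\quad u_i=\tau-v_i,\quad w=\sum_iv_id_ix_i,\quad \beta=-\mu y_0,\quad z_i=\mu\rho_i/u_i,\quad s_i=z_i+t_i .$$

For standard weights, $v_i/\tau$ is simply the fraction of the sample in the other class. We have $s_iv_i=\mu\rho_i+v_i(d_ix_i^Tw-1)$ and $\Phi\le1+((m+1)\sum_i\rho_i)^{1/2}$. Hence $\pi\le\eta/2$ for

$$\mu=\mu_{\rm start}=\frac{4\tau}{\eta}\Big(1+\|w\|\max_i\|x_i\|\Big)\Big(1+\big((m+1)\textstyle\sum_i\rho_i\big)^{1/2}\Big).$$

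Write $\Phi(\mu)$ for the value of $\Phi$ at the central point with parameter $\mu$.

**Proposition 3** *For any data containing both classes, the number of iterations is at most*

$$1+\frac4\eta\int_{\mu_{\rm end}}^{\mu_{\rm start}}\Phi(\mu)\,\frac{d\mu}{\mu}.$$

*Proof* Suppose $\pi(\xi,\mu)\le\eta/2$, and let $\mu'\in[\mu^+,\mu]$. Replacing $\mu$ by $\mu'$ increases each $r_i$ by at most $\eta/(2\Phi)$, so $\pi(\xi,\mu')\le\eta$. Taking $\mu'=\mu^+$ in Proposition 2 shows that the method maintains $\pi\le\eta/2$.

The same proposition shows that repeated Newton steps from $\xi$ converge to the central point for $\mu'$. Their relative changes sum to at most $2c_m\eta\le1/64$. By the stability property, $\Phi(\mu')\ge\Phi/2$. Each iteration but the last therefore accounts for at least $\eta/4$ of the integral. □

## 4 The central path of a random sample

We use the relative deviation inequalities of Vapnik and Chervonenkis (see [4, Sect. 5.1]) in the following form. For any class of sets of finite VC dimension, with high probability every set $Q$ in the class contains a number $n(Q)$ of observations satisfying

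$$\tfrac12n\mathbb P(Q)-C\log n\le n(Q)\le2n\mathbb P(Q)+C\log n. \tag{7}$$

All our sets are defined by a bounded number of linear or quadratic inequalities, so (7) applies. Because $p>1$, with high probability we also have

$$\sum_i\|a_i\|\lesssim n,\qquad \max_i\|a_i\|\le n/\log^3n,\qquad \mu_{\rm start}\le n^3. \tag{8}$$

Each proposition below holds simultaneously for all the points and values of $\mu$ that it mentions. Unless stated otherwise, it holds for both choices of weights.

### 4.1 Location of the classifier

**Proposition 4** *Fix $\gamma$ and $\delta>0$. There is a $\mu_+\in(0,1)$ such that, with high probability, every $(\xi,\mu)\in\mathcal N(\gamma)$ satisfies*

$$\|\theta\|\lesssim1+\mu,\qquad\|w\|^2\lesssim n(1+\mu),$$

*and satisfies $\|\theta-\theta^*\|\le\delta$ if $\mu\le\mu_+$.*

*Proof* Let $L_n$ be the empirical risk. The duality gap is at most $Cn\mu$, so

$$\tfrac12\|w\|^2+\tau nL_n(\theta)\le\tfrac12\|w^*\|^2+\tau nL_n(\theta^*)+Cn\mu .$$

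On compact sets $L_n$ converges uniformly to $L$, whose minimizer is unique. By convexity, $L_n(\theta)-L_n(\theta^*)\ge c\|\theta-\theta^*\|$ whenever $\|\theta-\theta^*\|\ge\delta$. All three assertions follow. □

For large $\mu$, the vector $w$ is governed by the class means. Define

$$\Gamma=\gamma^{-(2+1/\gamma)},$$

and note that $\Gamma\to1$ as $\gamma\to1$.

**Proposition 5** *Use standard weights, and fix $\gamma$, $\mu_+>0$ and $\delta>0$. There is an $\varepsilon_0>0$ such that, with high probability, every $(\xi,\mu)\in\mathcal N(\gamma)$ with $\mu\ge\mu_+$ and $\|w\|\le\varepsilon_0\mu$ satisfies*

$$w=\lambda b',\qquad\lambda\gtrsim n,\qquad\|b'-b\|\le(\Gamma-1)D+\delta .$$

*Proof* For one observation, regard $v$ as a function of $t$ and of the products $P=sv$ and $P'=zu$. Differentiating $t=P/v-P'/(\tau-v)$ gives

$$d\log v=\frac{s\,d\log P-z\,d\log P'-dt}{s+zv/u}.$$

For $P,P'\in[\gamma\mu,\mu/\gamma]$ we have $s\ge\gamma\mu/\tau$ and $s/z+v/u\ge\gamma^2u/v+v/u\ge2\gamma$. Move $(P,P',t_i)$ to $(\mu,\mu,-d_i\beta-1)$. With $\bar v_d=V((-d\beta-1)/\mu)$, this yields

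$$|\log(v_i/\bar v_{d_i})|\le\tfrac12\log\Gamma+\tau\varepsilon_0\|x_i\|/\gamma .$$

Proposition 4 shows that $\bar v_d\ge c$.

Let $v_i'$ be the point nearest $v_i$ in $[\Gamma^{-1/2}\bar v_{d_i},\Gamma^{1/2}\bar v_{d_i}]$. Then $|v_i-v_i'|\le\tau\min(1,\tau\varepsilon_0\|x_i\|/\gamma)$. Since $\mathbb E\|x\|<\infty$, the law of large numbers makes $n^{-1}\sum_i(1+\|x_i\|)|v_i-v_i'|$ as small as we wish when $\varepsilon_0$ is small.

By feasibility, the $v_i$ have the same sum $\lambda$ in both classes, and $w/\lambda$ is the difference of the $v$-weighted class means. The preceding estimates give $\lambda\gtrsim n$. They also allow us to replace $v$ by $v'$ in these means, with arbitrarily small error.

Within a class, the $v_i'$ differ by a factor of at most $\Gamma$. Deviations from the sample mean sum to zero, so we may subtract the smallest weight from every weight when summing them. The $v'$-weighted mean therefore differs from the sample mean by at most $\Gamma-1$ times the mean distance to the sample mean. The law of large numbers completes the proof. □

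For standard weights, if $(\Gamma-1)D<\|b\|$, the last two propositions imply that throughout $\mathcal N(\gamma)$,

$$\|w\|\gtrsim\min(1+\mu,n). \tag{9}$$

In particular, (9) holds on the standard central path.

### 4.2 Curvature and stability

In this subsection and in Sect. 5, let $\mu_+\le c_0$ be given by Proposition 4 with $\gamma=1$ and $\delta=\delta_0/2$. Let $\mu_-$ be a large constant multiple of $(\log n)/n$. By Proposition 1 and (7), each set $W(\theta,h,y)$ with $\mu_-\le y\le c_0$ contains at least $cny$ observations, even after one observation is removed.

We introduce the notation

$$\hat\mu=\max(\mu,\mu_-),\qquad H=\frac n{1+\mu},\qquad R=1+\frac1H,\qquad A_i^2=1+\frac{\|x_i\|^2}{R},$$

and $M_0=G+HI$. Then $a_i^TM_0^{-1}a_i=A_i^2/H$ and $A_i\le\|a_i\|$. Let $F_\mu^{(j)}$ be $F_\mu$ with observation $j$ omitted, and let $\theta^{(j)}$ be its minimizer. The point $\theta^{(j)}$ is independent of observation $j$.

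**Proposition 6** *With high probability, the Hessians of $F_\mu$ and of every $F_\mu^{(j)}$ are at least $c(\mu/\hat\mu)M_0$ on the ball of radius $\delta_0(1+\mu)/4$ about $\theta(\mu)$. Consequently, on the central path,*

$$\ell_i^2\lesssim\frac{\hat\mu\rho_iA_i^2}{H(\mu\rho_i+|t_i|)^2}. \tag{10}$$

*Proof* Let $\theta$ lie in the ball, and let $\|h\|=1$.

If $\mu\le\mu_+$, then $\|\theta-\theta^*\|\le\delta_0$. By (3), each of the $cn\hat\mu$ observations in $W(\theta,h,\hat\mu)$ contributes at least $c\mu/\hat\mu^2$ to the second derivative along $h$.

If $\mu>\mu_+$, each of the $cn$ observations in $W(\theta^*,h,c_0)$ has $|t_i(\theta)|\lesssim\mu$ and contributes at least $c/\mu$.

In both cases the Hessian is at least $c(\mu/\hat\mu)HI$. It is also at least $G$, which proves the first assertion. The second follows from (3). □

**Proposition 7** *With high probability, for all $\mu$ and $j$, the vector $h=\theta^{(j)}-\theta(\mu)$ satisfies*

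$$|a_j^Th|\le E_j:=\frac{CA_j^2\log n}{H},\qquad\|h\|\lesssim\frac{\|a_j\|\log n}{H}. \tag{11}$$

*For standard weights, if $\mu\ge\mu_-$ and $A_j\ge2$, then also $\|w^{(j)}\|\ge c(1+\mu)/R$.*

*Proof* Write $\theta=\theta(\mu)$ and $F=F_\mu^{(j)}$. We have $\nabla F(\theta)=v_ja_j$ and $\nabla F(\theta+h)=0$. By convexity, for $0\le\lambda\le1$,

$$h^T\big(\nabla F(\theta+\lambda h)-\nabla F(\theta)\big)\le\tau|a_j^Th|. \tag{12}$$

Suppose $\mu\ge\mu_-$. As long as $\theta+\lambda h$ lies in the ball of Proposition 6, inequality (12) gives $\lambda\|h\|_{M_0}\lesssim A_j/\sqrt H$. In particular $\lambda\|h\|\lesssim\|a_j\|/H=o(1+\mu)$ by (8), so the segment never leaves the ball. Taking $\lambda=1$ proves (11).

The same estimate gives

$$\|w^{(j)}-w\|\lesssim \frac{A_j\sqrt R}{1+H}.$$

If $A_j\ge2$, the right side is at most $C\|x_j\|/(1+H)$, which is $o(n/(1+H))$. Since $n/(1+H)=(1+\mu)/R\asymp\min(1+\mu,n)$, the last assertion follows from (9).

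Now suppose $\mu<\mu_-$. Let $\bar h=h/\|h\|$, and let $y$ satisfy $\mu_-\le y\le c_0$ and $2y/c_0\le\|h\|$. Move from $\theta$ a distance $2y/c_0$ along $\bar h$. For each observation in $W(\theta,\bar h,y)$, the quantity $t_i\operatorname{sign}(a_i^T\bar h)$ moves from at most $0$ to at least $y$. As $y>\mu$ and $\rho_i\le C_0$, the value $V(t_i/(\mu\rho_i))$ changes by at least a constant.

The derivative of $F$ along $\bar h$ therefore increases by at least $cny$, and (12) gives $y\lesssim\|a_j\|/n$. Since $\|a_j\|/n=o(1)$, it follows that $\|h\|\lesssim\mu_-+\|a_j\|/n$. This proves (11), because here $H\asymp n$ and $A_j\asymp\|a_j\|$. □

## 5 Upper bounds

Let $\mathcal E$ be the event on which the conclusions of Sect. 4 hold for the central path. In both theorems, $0<\varepsilon\le1/2$ may depend on $n$.

### 5.1 The standard central path

**Theorem 1** *Assume (A1) and (A2), and use standard weights. The method of Sect. 3.2 attains duality gap $\varepsilon$ in*

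$$O_P\big(n^{1/(p+1)}\log^3n+\log^2n\,\log(1/\varepsilon)\big)$$

*iterations. If also $\mathbb E\,e^{c\|x\|}<\infty$ for some $c>0$, the number of iterations is $O_P(\log^2n\,\log(n/\varepsilon))$.*

*Proof* We first bound $S$ on $\mathcal E$. Let $\mu\le\mu_+$ and $y_i=|t_i|/\|a_i\|$. Then $y_i\lesssim1$, and (10) gives

$$\ell_i\lesssim\min\big(1,\sqrt{\hat\mu/n}\,/y_i\big).$$

Summing (2) over dyadic ranges of $\|a\|$ shows that $\mathbb P(|t(\theta)|\le y\|a\|)\lesssim y$ for $\|\theta-\theta^*\|\le\delta_0$. We include the corresponding instances of (7) in $\mathcal E$. Then at most $C(ny+\log n)$ observations have $y_i\le y$. A dyadic sum over $y$ yields

$$S\lesssim\sqrt{n\hat\mu}\,\log n\qquad(\mu\le\mu_+).$$

In particular,

$$\Phi(\mu)\le1+S\lesssim\log^{3/2}n\qquad(\mu<\mu_-). \tag{13}$$

For the rest of the proof let $\mu\ge\mu_-$, and put $N=H\mu$, so that $1\le N\le n$. For $\mu>\mu_+$ we have $S\le\sqrt{(m+1)n}$. Hence $S\lesssim\sqrt N\log n$ in all cases. By (10) and $\ell_i\le1$,

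$$\Phi(\mu)\lesssim1+\log n\cdot\max_ik_i,\qquad k_i=\min\Big(\frac{A_i\mu}{\mu+|t_i|},\ \sqrt N\Big). \tag{14}$$

If the tails are exponential, then $\max_ik_i\le\max_i\|a_i\|\lesssim\log n$ with high probability. The second assertion now follows from (8), (13) and Proposition 3.

For the first assertion, fix $\mu$ and set $T=2N^{1/(p+1)}$. Then

$$\max_ik_i\le T+\sum_jk_j\mathbf 1[k_j>T].$$

Let $\tilde t=t_j(\theta^{(j)})$ and $\tilde g=\mu/(\mu+|\tilde t|)$. Suppose $\mathcal E$ holds and $k_j>T$. Then $T<A_j\le n$, and Proposition 7 gives $\|w^{(j)}\|\ge c(1+\mu)/R$. Moreover, either $|\tilde t|\le2E_j$ or $|t_j|\ge|\tilde t|/2$. Therefore

$$k_j\le\min(A_j,\sqrt N)\,\mathbf 1[\,|\tilde t|\le2E_j]+2A_j\tilde g\,\mathbf 1[2A_j\tilde g>1]. \tag{15}$$

Condition on the other observations, and suppose they satisfy $\|w^{(j)}\|\ge c(1+\mu)/R$. On the range $A\le A_j<2A$, where $A\ge2$, we have $\|x_j\|\gtrsim A\sqrt R$. By (2), the density of $\tilde t$ restricted to this range is at most

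$$\frac{CR}{1+\mu}\,(A\sqrt R)^{-p-1}\le\frac{CA^{-p-1}}{1+\mu}.$$

The two terms in (15) thus have expectations on this range of at most

$$C\min(A,\sqrt N)\,A^{1-p}\,\frac{\log n}{n}\qquad\text{and}\qquad C\,\frac Nn\,A^{-p}\log n .$$

Sum over $j$ and over $A=T,2T,4T,\ldots$. The second terms total at most $CNT^{-p}\log n\lesssim T\log n$.

For the first terms, the sum of $\min(A,\sqrt N)A^{1-p}$ is $O(N^{1-p/2})$ if $p<2$, and $O(1+\log N)$ otherwise. Both are $O(T)$, because $1-p/2\le1/(p+1)$ for $p\ge1$. Hence (14) gives

$$\mathbb E[\mathbf 1_{\mathcal E}\Phi(\mu)]\lesssim n^{1/(p+1)}\log^2n .$$

Integrate against $d\mu/\mu$ over $[\mu_-,n^3]$ and apply Markov's inequality. Together with (13) and Proposition 3, this proves the theorem. □

### 5.2 The weighted central path

The large values in (14) come from observations of large norm that lie near the margin. The weights $\rho_i=\|a_i\|$ remove this effect.

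**Theorem 2** *Assume (A1) with $p>2$, and (A2). With $\rho_i=\|a_i\|$, the method of Sect. 3.2 attains duality gap $\varepsilon$ in $O_P(\log^2n\,\log(n/\varepsilon))$ iterations.*

*Proof* We work on $\mathcal E$. If $\mu>\mu_+$, then (10) gives $\ell_i^2\lesssim\rho_i/n$. Also $S^2\le(m+1)\sum_i\rho_i\lesssim n$, so $\Phi(\mu)\lesssim1$.

Let $\mu\le\mu_+$ and $y_i=|t_i|/\rho_i$. We claim that

$$\frac{\ell_i}{\sqrt{\rho_i}}\lesssim\frac{\sqrt{\hat\mu\log n/n}}{\hat\mu+y_i}.$$

If $\mu\ge\mu_-$ or $y_i\ge\hat\mu$, this follows from (10). Otherwise the right side is of order one, and it follows from $\ell_i\le1$. Hence

$$\Phi(\mu)\lesssim1+\frac{\log n}{n}\sum_j\frac{\rho_j}{\hat\mu+y_j}.$$

Let $\tilde y=|t_j(\theta^{(j)})|/\rho_j$. By (11), $\|w^{(j)}\|\ge c$ and $|y_j-\tilde y|\le C\rho_j\hat\mu$. Thus

$$\frac1{\hat\mu+y_j}\le\frac{\mathbf 1[\tilde y\le2C\rho_j\hat\mu]}{\hat\mu}+\frac2{\hat\mu+\tilde y}.$$

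Condition on the other observations, and suppose they satisfy $\|w^{(j)}\|\ge c$. By (2), the event $\{\tilde y\le y,\ A\le\rho_j<2A\}$ has probability at most $CyA^{-p}$. The range $A\le\rho_j<2A$ itself has probability at most $CA^{-p}$. Summing over $A=1,2,4,\ldots$ gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\rho_j}{\hat\mu+y_j}\Big]\lesssim\sum_A\big(A^{2-p}+A^{1-p}\log n\big)\lesssim\log n .$$

So $\mathbb E[\mathbf 1_{\mathcal E}\Phi(\mu)]\lesssim\log^2n$ for every $\mu$. Proposition 3 and Markov's inequality complete the proof. □

## 6 Lower bounds

In this section the weights are standard. We consider sequences $(\xi^k,\mu^k)\in\mathcal N(\gamma)$ such that, for a fixed $\Lambda\ge2$,

$$v_i^{k+1}\le\Lambda v_i^k\ \text{ for all } i,\qquad \mu^{k+1}\ge\mu^k/\Lambda. \tag{16}$$

The sequence may depend on the data in any way. Section 6.2 shows that familiar step rules satisfy (16).

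### 6.1 Rotation of the classifier

At the start of the path, $w$ points approximately along $b$. At the end, it points approximately along $w^*$. We show that a single iteration can turn it only slightly.

**Theorem 3** *Assume (A1)–(A3) and $m\ge2$. Fix $\Lambda$, and fix $\gamma$ such that*

$$(\Gamma-1)D<\min_{\lambda\ge0}\|b-\lambda w^*\|. \tag{17}$$

*There are constants $c_1,C_1>0$ for which the following holds with high probability. Every sequence $(\xi^k,\mu^k)$, $k=0,\ldots,K$, in $\mathcal N(\gamma)$ that satisfies (16), $\mu^0\ge C_1n$ and $\mu^K\le c_1$ has*

$$K\ge c\,(n/\log n)^{1/(p+1)} .$$

*Proof* Write $\hat w=w/\|w\|$. Choose a closed ball about $b$ whose radius lies strictly between the two sides of (17). It misses the ray through $w^*$, including the origin. The directions of its points are therefore at distance at least $2\chi_0$ from $\hat w^*$, for some $\chi_0>0$.

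By Proposition 4, we may choose $c_1$ so that $\|\hat w-\hat w^*\|\le\chi_0$ whenever $\mu\le c_1$. The same proposition gives $\|w\|\lesssim\sqrt{n\mu}$ for $\mu\ge1$. If $C_1$ is large, Proposition 5 thus applies whenever $\mu\ge C_1n$, and it gives $\|\hat w-\hat w^*\|\ge2\chi_0$.

Discard the iterates before the last one with $\mu^k\ge C_1n$. Along the remaining iterates, $\hat w$ moves a distance of at least $\chi_0$, and $\mu^k\le\Lambda C_1n$ by (16). Fix $C_2>2\Lambda/(\tau\gamma^3)$. By (9) and Proposition 4, there is a constant $B$ such that all these iterates satisfy

$$|\beta|+1+C_2\mu\le B\|w\| .$$

We take $B$ large enough that (A3) holds for $\|x\|\ge B$.

Let $w$ and $w'$ belong to consecutive iterates $k$ and $k+1$, and consider the wedge

$$Q=\{(x,1):\ x^T\hat w\ge B,\ \ x^T\hat w'\le-B\}.$$

Suppose an observation $i$ lies in $Q$. At iterate $k$ we have $s_i\ge t_i\ge C_2\mu^k$, and hence $v_i^k\le1/(\gamma C_2)$. At iterate $k+1$ we have $t_i\le0$, so $s_i\le z_i$ and $v_i\ge\gamma^2u_i$. Thus $v_i^{k+1}\ge\tau\gamma^2/2$, which contradicts (16). The wedge therefore contains no observation, and (7) gives

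$$\mathbb P(Q)\lesssim(\log n)/n. \tag{18}$$

Let $\chi=\|\hat w-\hat w'\|$, and suppose $\chi>0$. Let $e_1=(\hat w-\hat w')/\chi$. Choose a unit vector $e_2\perp e_1$ such that $\hat w+\hat w'$ is a multiple of $e_2$. The wedge contains all $x=\lambda_1e_1+\lambda_2e_2+x_\perp$, with $x_\perp$ orthogonal to $e_1$ and $e_2$, for which

$$4B/\chi\le\lambda_1\le8B/\chi,\qquad|\lambda_2|\le B,\qquad\|x_\perp\|\le B/\chi .$$

This set has volume of order $\chi^{1-m}$, and $f_1\gtrsim\chi^{m+p}$ on it. Hence $\mathbb P(Q)\gtrsim\chi^{p+1}$. By (18), each iteration moves $\hat w$ by at most $C((\log n)/n)^{1/(p+1)}$. The result follows. □

The optimal value of (1) is of order $n$, and so is the gap when $\mu=c_1$. The lower bound therefore already applies to a fixed relative accuracy.

If $b$ is not parallel to $w^*$, then (17) holds for $\gamma$ sufficiently close to one. The iterates of Sect. 3.2 lie in $\mathcal N(1-\eta/2)$ and satisfy (16). Their starting value satisfies $\mu_{\rm start}\gtrsim n^{3/2}$ with high probability, because $b\ne0$. Theorems 1 and 3 then give the following.

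**Corollary 1** *Assume (A1)–(A3), that $m\ge2$, and that $b$ is not parallel to $w^*$. For sufficiently small fixed $\eta$ and $n^{-C}\le\varepsilon\le1/2$, the standard-weight method of Sect. 3.2 takes $n^{1/(p+1)+o(1)}$ iterations with high probability.*

Condition (17) can also hold for wide neighborhoods. Let the labels be equally likely, and let

$$x=d\,b/2+\varsigma\Sigma^{1/2}\zeta ,$$

where $\zeta$ is a spherical Student $t$ vector with $p$ degrees of freedom, independent of $d$. Suppose $\Sigma$ is positive definite and $b\neq0$ is not one of its eigenvectors.

Assumptions (A1) and (A3) hold. Both densities are positive, so $L$ has a minimizer. Since $L(0,\beta)\ge1>L(\lambda b,0)$ for small $\lambda>0$, assumption (A2) holds as well.

For fixed $w^Tb$ and $\beta$, the risk is nondecreasing in $w^T\Sigma w$. By uniqueness, $w^*$ is a multiple of $\Sigma^{-1}b$. The right side of (17) is then bounded below independently of $\varsigma$, whereas $D$ is proportional to $\varsigma$. For every $\gamma$, condition (17) holds when $\varsigma$ is small enough.

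### 6.2 Methods to which the bound applies

In the next proposition, $\mu$ is the average of the $2n$ complementarity products. A Newton step has length $\alpha\in(0,1]$, preserves positivity, and is aimed at the central point with parameter $\sigma\mu$, where $0\le\sigma\le1$.

**Proposition 8** *The bound of Theorem 3 applies to feasible methods of each of the following kinds.*

*(a) Each step is a line segment, in any direction, that lies in $\mathcal N(\gamma)$ and along which $\mu$ does not increase.*

*(b) The iterates lie in $\mathcal N(\gamma)$, and the steps are Newton steps with $\sigma$ bounded away from zero.*

*(c) The products are required only to be at least $\gamma\mu$, they are initially at most $3\mu/\gamma$, and the steps are Newton steps with $\alpha\le2\sigma$. In this case (17) is assumed for $\gamma/3$.*

*Proof* In case (a), the product $s_iv_i$ at the midpoint of a step is at least $s_i^kv_i^{k+1}/4$ and at most $\mu^k/\gamma$. Since $s_i^k\ge\gamma\mu^k/v_i^k$, we obtain $v_i^{k+1}\le4v_i^k/\gamma^2$. Splitting the segments each time $\mu$ halves between $C_1n$ and $c_1$ gives (16), and it adds only $O(\log n)$ iterates.

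In cases (b) and (c), equation (4) gives $\Delta s_i/s_i+\Delta v_i/v_i\le1/\gamma-1$. Positivity requires $\alpha\Delta s_i/s_i>-1$, so $v_i^{k+1}\le(1+1/\gamma)v_i^k$. The linear equations give $\Delta s^T\Delta v+\Delta z^T\Delta u=\|\Delta w\|^2\ge0$, and hence

$$\mu^{k+1}\ge(1-\alpha+\alpha\sigma)\mu^k .$$

The factor is at least $\sigma$ in case (b) and at least $1/2$ in case (c). This proves (16).

It remains to show that the iterates in case (c) stay in $\mathcal N(\gamma/3)$. Suppose a product equals $P\mu^k$, with $\gamma\le P\le3/\gamma$. By (4) and the arithmetic-geometric mean inequality, its next value is at most

$$\mu^kP\Big(1+\frac\alpha2\Big(\frac\sigma P-1\Big)\Big)^2\le\mu^k\Big[\frac3\gamma\Big(1-\alpha+\frac{\alpha\sigma}2\Big)+\alpha\sigma+\frac{\alpha\sigma}{4\gamma}\Big]\le\frac3\gamma\,\mu^{k+1}.$$

The claim follows by induction. □

Case (a) allows any corrector direction, including those of [6, 12], provided the step is safeguarded by the neighborhood. Case (c) includes the usual long-step method [18] with $\sigma\ge1/2$ and a well-centered start. For $p<2$ our exponent exceeds the $1/3$ of Todd and Ye [17]. Their theorem, however, concerns linear programs and permits step rules that ours does not.

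## 7 Discussion

We have shown that, for overlapping classes with a fixed number of features, the cost of following the central path of a sampled SVM is governed by the tails of the features. An observation of large norm acts as a thin wall. Its multiplier is tiny on one side of the margin and close to $\tau$ on the other, and one step cannot bridge the difference. Walls formed by observations of norm about $n^{1/(p+1)}$ lie about $n^{-1/(p+1)}$ radians apart, and the classifier must turn through a fixed angle.

The weights $\rho_i=\|a_i\|$ widen each wall in proportion to its norm. They leave the problem (1) and the structure of the Newton matrix unchanged, so the linear algebra of [8, 9] remains available. The weighted iterates satisfy (16) and keep every product above a fixed fraction of the average. Theorem 2 therefore also shows that the upper limit on the products cannot simply be dropped from Theorem 3.

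The results have limits. They are asymptotic in $n$, with constants that depend on $m$ and on the distribution. In particular, they do not account quantitatively for Table 3 of [9], whose 361 features are bounded. Separable distributions are not covered. The lower bound does not include infeasible iterates or Mehrotra's algorithm without a neighborhood safeguard. It remains to be seen whether that algorithm obeys the same law, and whether the weights help it in practice.
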